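# Shuffled Perfect Sequences and Iterative Proportional Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Applied to a perfect sequence, the Iterative Proportional Fitting Procedure produces the composed distribution exactly, in a single cycle (Jiroušek 2000). We ask how many cycles it needs when the same distributions are presented in another order. We consider the most favourable case, that of positive distributions whose index sets have the running intersection property. If the distributions are at most two-dimensional, one cycle suffices for every order. In dimension three, the order can act as a program. We construct one explicit family of perfect sequences whose permutations make the procedure evaluate an arbitrary polynomial recurrence and stop at its first zero. Consequently, the number of cycles can be infinite, or finite and doubly exponential in the length of the sequence. Deciding whether it is finite is polynomial-time equivalent to the Skolem problem for polynomial recurrences, and is PSPACE-hard. If each cycle may use either of two given orders, termination is undecidable.

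## 1 INTRODUCTION

A perfect sequence is a list of low-dimensional distributions that can be composed into a multidimensional one having all of them as marginals. Jiroušek (2000) compares its members to the pieces of a jigsaw puzzle. He also observes that left composition is one step of the Iterative Proportional Fitting Procedure (IPFP), which therefore completes the puzzle in its first cycle.

Suppose now that the pieces are shuffled. The procedure still converges to the same distribution (Csiszár 1975), and that distribution still has a closed form. One might expect that a bad order costs only a few additional cycles, or at least that the harmful orders are easy to recognize. We show that both expectations fail, even for decomposable models.

Earlier results on exact termination concern termination within very few steps. Haberman (1974, Theorem 5.3) proved that one cycle suffices for an order with the running intersection property; the observation that the order can matter is also classical. Coons, Langer and Ruddy (2022) extended his theorem to partition models. They also showed by example that describing the same model by different partitions can destroy finite termination. For row and column scaling of a matrix, Cohen and Nathanson (2019) proved that the process stops within two steps or never. Here both the constraints and the numerical tables are held fixed, and we determine how much can be achieved by the order alone.

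Section 2 fixes the notation and settles dimension two. Section 3 constructs the three-dimensional sequences and shows that their permutations execute programs. Section 4 contains the main theorem and its consequences for termination.

## 2 NOTATION AND FIRST PROPERTIES

All variables take finitely many values, and all distributions are strictly positive. The distribution $P_k$ is defined for the variables $X_{K_k}=(X_i)_{i\in K_k}$, and its *dimension* is $|K_k|$. The marginal of $Q$ for $X_L$ is written $Q^{(L)}$ or $Q(X_L)$. The operators of composition are

$$P_1\triangleright P_2=\frac{P_1P_2}{P_2^{(K_1\cap K_2)}},\qquad P_1\triangleleft P_2=\frac{P_1P_2}{P_1^{(K_1\cap K_2)}},$$

and they are applied from left to right. A sequence $P_1,\dots,P_n$ is *perfect* if $P_1\triangleright\dots\triangleright P_k=P_1\triangleleft\dots\triangleleft P_k$ for all $k$. Equivalently, every $P_k$ is a marginal of

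$$P=P_1\triangleright\dots\triangleright P_n$$

(Jiroušek 2000, Theorem 2).

By an *RIP sequence* we mean a sequence of pairwise consistent distributions with the running intersection property: for each $k>1$, the set $K_k\cap(K_1\cup\dots\cup K_{k-1})$ lies in some $K_j$ with $j<k$. Every RIP sequence is perfect (Jiroušek 1997).

An *order* is a permutation $\pi$ of $\{1,\dots,n\}$. A *cycle* of the IPFP in this order is the map

$$Q\longmapsto Q\triangleleft P_{\pi(1)}\triangleleft\dots\triangleleft P_{\pi(n)}.$$

The procedure starts from the uniform distribution $Q_0$ of all the variables, and $Q_t$ denotes the result of $t$ cycles. The *stopping time* is

$$T=\min\{t\ge1: Q_t=P\},$$

with $\min\emptyset=\infty$. The procedure *terminates* if $T<\infty$.

This agrees with the usual requirement that all marginals be fitted. Indeed, $\log(Q_t/P)$ is a sum of functions of the groups $X_{K_k}$. If $Q_t$ has all the marginals $P_k$, then $\sum(Q_t-P)\log(Q_t/P)=0$, and so $Q_t=P$.

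We will need to set aside a variable on which only a few steps act.

**Lemma 1** *Let $Q=Q'\,q(V\mid X_L)$, where $Q'$ is a distribution of all variables other than $V$. If $P'$ does not involve $V$, then*
$$Q\triangleleft P'=(Q'\triangleleft P')\,q(V\mid X_L).$$
*If $P'$ is a distribution of $(X_L,V)$, then*
$$Q\triangleleft P'=(Q'\triangleleft P'^{(L)})\,P'(V\mid X_L).$$

*Proof.* In the first case the denominator of the composition is a marginal of $Q'$. In the second it is $Q'^{(L)}q(V\mid X_L)$. $\square$

The following elementary fact shows that our construction will have the least possible dimension.

**Theorem 1** *For an RIP sequence of distributions of dimension at most two, every order has stopping time $1$.*

*Proof.* The two-element sets $K_k$ are the edges of a forest, and $P$ is Markov with respect to it. We claim that after each step the current distribution is $\prod_C P^{(C)}$ times the uniform distribution of the variables not yet used. Here $C$ runs over the connected components formed by the sets used so far.

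Let $K$ be the next set. If it lies within one component, the step changes nothing. Otherwise, for $i\in K$, let $C_i$ be the component containing $i$, or $\{i\}$ if $i$ has not been used. These sets are distinct, and the step replaces their factors by

$$P^{(K)}\prod_{i\in K}P(X_{C_i\setminus\{i\}}\mid X_i).$$

By the Markov property this is the marginal of $P$ for their union, which proves the claim. At the end of the cycle the sets $C$ are the components of the forest, and $\prod_CP^{(C)}=P$. $\square$

## 3 A UNIVERSAL PERFECT SEQUENCE

The plan is to store numbers in the discrepancy between the current distribution and the target. We first describe an auxiliary distribution $W$ whose marginals can read, combine and erase such numbers. We then realize these marginals by three-dimensional distributions.

A *sign* is a variable with values $\pm1$. Fix $m\ge2$. A *cell* is a pair $\nu=(j,k)$ with $1\le j\le m$ and $1\le k\le4$, and $j$ is its *row*. Each cell has two signs, $a_\nu$ and $c_\nu$. There are four further signs $H=(h_1,\dots,h_4)$, and we put

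$$D=\tfrac12(h_3h_4-h_1h_2).$$

Finally, there is a *selector* $I$. It has one value $[\nu]$ for each cell $\nu$, and two values $[j,\nu,1]$, $[j,\nu,2]$ for each row $j$ and each cell $\nu$ outside that row. Thus it has $N=8m^2-4m$ values. Put $\rho=1/(2N)$. A dot in a value of $I$ will stand for any admissible entry.

Under $W$, the pair $(I,H)$ is uniform and the cells are conditionally independent given $(I,H)$. For $\nu=(j,k)$ we set $W(a_\nu,c_\nu\mid I,H)=f_\nu/4$, where

$$
f_\nu=\begin{cases}
1+a_\nu c_\nu/2 & \text{if } I=[\nu],\\
1+a_\nu D/2 & \text{if } I=[\,\cdot\,,\nu,1],\\
1+\rho\,c_\nu D/2 & \text{if } I=[\,\cdot\,,\nu,2],\\
1+c_\nu h_k/2 & \text{if } I=[j,\cdot\,,\cdot\,],\\
1&\text{otherwise.}
\end{cases}\tag{1}
$$

These cases are mutually exclusive. Averaging over $(I,H)$ gives

$$W(a_\nu,c_\nu)=\tfrac14(1+\rho\,a_\nu c_\nu).\tag{2}$$

We use three operations on distributions of these variables:

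- to *read* $\nu$ is to pass from $Q$ to $Q\triangleleft W(c_\nu)\triangleleft W(I)$;
- to *write* $\nu$ is to pass to $Q\triangleleft W(a_\nu,c_\nu)\triangleleft W(I)$;
- to *erase* $\nu$ is to pass to $Q\triangleleft W(I,H,a_\nu,c_\nu)$.

Call $Q$ a *state* if $I$ is uniform, the cells are conditionally independent given $(I,H)$, and

$$Q(a_\nu,c_\nu\mid I,H)\ \propto\ f_\nu\,(1+u_\nu a_\nu)(1+v_\nu c_\nu)$$

for some constants $u_\nu,v_\nu\in(-1,1)$. The normalizing factor may depend on $(I,H)$. A state is determined by $u$, $v$ and the conditional distributions $w_I=Q(H\mid I)$.

We write $R(u)$ for the state with $v=0$ and all $w_I$ uniform, and regard $u_\nu$ as the content of cell $\nu$. Clearly $R(u)=W$ if and only if $u=0$.

The effect of erasing is immediate from the definition of $\triangleleft$. It sets $u_\nu=v_\nu=0$, makes every $w_I$ uniform, and keeps the parameters of the other cells.

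For reading and writing we use the following observation. Let $\varepsilon$ be $a_\nu$ or $c_\nu$, and suppose that its parameter ($u_\nu$ or $v_\nu$, respectively) is zero. Suppose that a step multiplies the state by

$$\frac1{1+\mu\varepsilon}=\frac{1-\mu\varepsilon}{1-\mu^2}$$

and is followed by composition with $W(I)$. Positivity forces $|\mu|<1$, and the result is again a state. The parameter of $\varepsilon$ becomes $-\mu$, the other cell parameters are unchanged, and

$$w_I\ \text{ is multiplied by }\ 1-\mu\,\mathrm E(\varepsilon\mid I,H)\ \text{ and renormalized.}\tag{3}$$

Expectations always refer to the state before the operation.

**Lemma 2** *Starting from $R(u)$, read the four cells of row $j$. The result is a state with the same $u$, with $v_\nu=-\rho u_\nu$ in row $j$ and $v_\nu=0$ elsewhere, and with*

$$
w_I\propto\begin{cases}
\prod_{k=1}^4(1+v_{(j,k)}h_k/2)&\text{if } I=[j,\cdot\,,\cdot\,],\\
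1+\rho\,v_\nu D/2&\text{if } I=[\,\cdot\,,\nu,2]\text{ with $\nu$ in row $j$},\\
1&\text{otherwise.}
\end{cases}\tag{4}
$$

*Proof.* We show that (4) holds throughout, with $v_\nu=0$ for the cells not yet read. Let $\nu=(j,k)$ be the next cell. In the five cases of (1), the mean $\mathrm E(c_\nu\mid I,H)$ equals

$$u_\nu/2,\qquad 0,\qquad \rho D/2,\qquad h_k/2,\qquad 0.$$

In the third case $w_I$ is still uniform, so $D$ has mean zero. In the fourth case $w_I$ is a product whose $k$-th factor is still constant, so $h_k$ has mean zero. Hence $\mathrm E\,c_\nu=u_\nu/(2N)=\rho u_\nu$.

Since $W(c_\nu)$ is uniform, composition with it multiplies the state by $1/(1+\rho u_\nu c_\nu)$. Thus $v_\nu$ becomes $-\rho u_\nu$. Substituting the five means into (3) gives (4). $\square$

Call a function of $H$ *even* if it is invariant under $H\mapsto-H$. In particular, $D$ is even. In a given state, a cell $\nu=(i,k)$ is *ready with value $\delta$* if

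1. $u_\nu=v_\nu=0$;
2. $w_I$ is even for every $I=[i,\cdot\,,\cdot\,]$;
3. $\displaystyle\sum_{j\ne i}\mathrm E(D\mid I=[j,\nu,1])=\sum_{j\ne i}\mathrm E(D\mid I=[j,\nu,2])=\delta$.

**Lemma 3** *Writing a cell $\nu$ that is ready with value $\delta$ yields a state with $u_\nu=-\rho\delta$ and all other cell parameters unchanged. Every other ready cell remains ready with the same value.*

*Proof.* By condition 1, the current marginal of $(a_\nu,c_\nu)$ is the average of $f_\nu/4$ over the current distribution of $(I,H)$. By condition 2, the term $c_\nu h_k/2$ in (1) averages to zero. By condition 3, the marginal is therefore

$$\tfrac14\left(1+\rho a_\nu c_\nu+\rho\delta a_\nu+\rho^2\delta c_\nu\right)=\tfrac14(1+\rho a_\nu c_\nu)(1+\rho\delta a_\nu).$$

The third case of (1) was included precisely to obtain this factorization. By (2), the step multiplies the state by $1/(1+\rho\delta a_\nu)$, so $u_\nu$ becomes $-\rho\delta$.

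The mean $\mathrm E(a_\nu\mid I,H)$ is $D/2$ for $I=[\,\cdot\,,\nu,1]$ and zero otherwise. By (3), only the distributions $w_{[\cdot,\nu,1]}$ change, and they are multiplied by even functions. This preserves conditions 1–3 for every other cell. $\square$

Put $\kappa=\rho^3/8$. The three operations together evaluate a $2\times2$ determinant.

**Lemma 4** *Let $C$ be a set of cells outside row $j$, with $u_\nu=0$ for $\nu\in C$. Starting from $R(u)$, read row $j$, write the cells of $C$, and erase row $j$. The result is $R(u')$, where*

$$u'_\nu=\kappa\left(u_{(j,1)}u_{(j,2)}-u_{(j,3)}u_{(j,4)}\right)\quad\text{for }\nu\in C,$$

*$u'_\nu=0$ in row $j$, and $u'_\nu=u_\nu$ elsewhere.*

*Proof.* After the reading, (4) shows that $w_{[i,\cdot,\cdot]}$ is even for all $i\ne j$. For $\nu\in C$, the distributions $w_{[i,\nu,\cdot]}$ are uniform unless $i=j$, in which case both equal the product in (4). So each $\nu\in C$ is ready with value

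$$\delta=\tfrac18\left(v_{(j,3)}v_{(j,4)}-v_{(j,1)}v_{(j,2)}\right)=\tfrac{\rho^2}8\left(u_{(j,3)}u_{(j,4)}-u_{(j,1)}u_{(j,2)}\right).$$

Apply Lemma 3 to these cells in turn. Erasing then clears row $j$ and makes all $w_I$ uniform. $\square$

Next we reduce the dimension. The device is the one-time pad: a sign multiplied by an independent uniform sign reveals nothing unless the second sign is also seen. Take five new signs $M=(M_0,\dots,M_4)$, and regard each of

$$A=(I,M_1,\dots,M_4),\qquad B=(M_0,M_1h_1,\dots,M_4h_4),\qquad Y_\nu=(M_0a_\nu,c_\nu)$$

as a single variable. The configurations of $(A,B,(Y_\nu)_\nu)$ correspond bijectively to those of $M$ and the variables of $W$.

Let $\alpha=M_1M_2$, a function of $A$, and $\beta=M_1h_1M_2h_2$, a function of $B$. With one more sign $Z$, define

$$P=W\cdot 2^{-5}\cdot\tfrac12\left(1+\tfrac14Z(\alpha+\beta)\right).\tag{5}$$

Under $P$, the pair $(A,B)$ is uniform, and $Z$ and the $Y_\nu$ are conditionally independent given $(A,B)$. The role of $Z$ will be to supply a nonzero number in the first cycle.

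**Lemma 5** *Let $Q$ be a distribution of the variables of $W$, and extend it by an independent uniform $M$. Left composition of the extension with*
$$P(A),\qquad P(Y_\nu),\qquad P(B,Y_\nu),\qquad P(A,B,Y_\nu)$$
*keeps $M$ independent and uniform. It acts on $Q$ as left composition with, respectively,*
$$W(I),\qquad W(c_\nu),\qquad W(a_\nu,c_\nu),\qquad W(I,H,a_\nu,c_\nu).$$

*Proof.* Each group of variables in the first list is in bijection with the corresponding group in the second list together with a vector of signs. These vectors are $(M_1,\dots,M_4)$, $M_0a_\nu$, $B$ and $M$. Each is uniform and independent of the variables of $W$, both under $P$ and under the extension of $Q$. Its probability therefore cancels in the ratio of marginals. $\square$

The sequence $\mathcal S_m$ consists of the following marginals of $P$:

- first, $P(A,B,Z)$ and the $4m$ distributions $P(A,B,Y_\nu)$;
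- then $P(Y_\nu)$ and $P(B,Y_\nu)$ for all $\nu$, $8m$ copies of $P(A)$, and $P(A,Z)$ and $P(B,Z)$.

To avoid redundant members, we multiply each distribution of the second group by the uniform distribution of a new binary variable of its own. These new variables remain uniform and independent throughout the IPFP, and we omit them from the notation.

Thus $\mathcal S_m$ is an RIP sequence of $20m+3$ positive rational distributions of dimension at most three, and its composition is $P$. None of its index sets contains another. The variable $A$ has $16N$ values, and every other variable has at most $32$.

It remains to say what its permutations compute. A *program* of length $m$ is a map $\tau$ from the cells to $\{1,\dots,m+1\}$ with $\tau(j,k)\ne j$. It acts on registers $z_1,\dots,z_{m+1}$. One *round* performs

$$z_j\leftarrow z_{\tau(j,1)}z_{\tau(j,2)}-z_{\tau(j,3)}z_{\tau(j,4)}$$

for $j=1,\dots,m$ in turn, and then sets $z_{m+1}\leftarrow0$. Initially

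$$z_1=\dots=z_m=0,\qquad z_{m+1}=\sigma:=\kappa\rho(m-1)/32.$$

A cell $(j,k)$ is *carried* if $\tau(j,k)>j$, that is, if its operand comes from the preceding round. Two programs of the same length are *compatible* if they have the same carried cells and agree on them.

The order $\pi_\tau$ has $m+1$ stages, in which reading, writing and erasing are realized as in Lemma 5.

- Stage $j\le m$ reads row $j$, writes the cells of $\tau^{-1}(j)$, and erases row $j$.
- Stage $m+1$ composes with $P(B,Z)$ and then with $P(A,Z)$, writes the cells of $\tau^{-1}(m+1)$, and composes with $P(A,B,Z)$.

Every cell is read, written and erased exactly once. Using a different copy of $P(A)$ for each reading and writing, we obtain a permutation of $\mathcal S_m$.

Let $\widehat R(u)$ denote the distribution (5) with $R(u)$ in place of $W$.

**Theorem 2** *After $t+1$ cycles in the order $\pi_\tau$, where $t\ge0$, the IPFP for $\mathcal S_m$ is at $\widehat R(u)$, with*

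$$u_\nu=\begin{cases}z_{\tau(\nu)}/\kappa&\text{if $\nu$ is carried},\\0&\text{otherwise,}\end{cases}$$

*and with the registers taken after $t$ rounds. The same holds if the cycles use different, pairwise compatible programs, round $t$ being performed by the program of cycle $t+1$.*

*Proof.* By Lemmata 1 and 5, the steps not involving $Z$ can be followed on the variables of $W$, provided that $M$ is uniform and independent of these variables and that $Z$ depends on the rest only through $(A,B)$. These conditions will hold whenever such a step is made.

Consider the first $m$ stages of the first cycle. Throughout them, $(I,H)$ is uniform and the cells are conditionally independent given $(I,H)$. Each cell has one of three conditional distributions: uniform, $W(a_\nu,c_\nu)$, or $f_\nu/4$. Indeed, in this situation reading changes nothing. Writing turns the first kind into the second and preserves the other two, and erasing produces the third kind. Since every cell is erased, these stages end at $W$, with $Z$ still uniform and independent.

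Composition with $P(B,Z)$ now multiplies the distribution by $1+Z\beta/4$. The marginal of $(A,Z)$ remains uniform, so composition with $P(A,Z)$ multiplies it by $1+Z\alpha/4$. Summing out $Z$ leaves

$$W\cdot2^{-5}\cdot(1+\alpha\beta/16)=W\cdot2^{-5}\cdot(1+h_1h_2/16).$$

Hence $M$ is uniform and independent of the variables of $W$, which are in the state with $u=v=0$ and $w_I\propto1+h_1h_2/16$. Here $\mathrm E(D\mid I)=-1/32$, so every cell is ready with value $-(m-1)/32$. By Lemma 3, the cells of $\tau^{-1}(m+1)$ receive $\rho(m-1)/32=\sigma/\kappa$. By Lemma 1, the last step makes all $w_I$ uniform and gives $Z$ the conditional distribution $P(Z\mid A,B)$. This proves the case $t=0$.

Now consider a later cycle and a cell $\nu$ in row $j$, with $\tau(\nu)=l$. If $l<j$, the cell starts at zero, is written in stage $l$, and is read and erased in stage $j$. If $l>j$, it starts at $z_l/\kappa$, is read and erased in stage $j$, and is written in stage $l$. In either case it is zero just before it is written, so Lemma 4 applies at every stage $j\le m$. By induction over the stages, row $j$ holds its four current operands divided by $\kappa$ when it is read. The value written in stage $j$ is therefore

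$$\kappa\cdot\kappa^{-2}\left(z_{\tau(j,1)}z_{\tau(j,2)}-z_{\tau(j,3)}z_{\tau(j,4)}\right),$$

which is the new $z_j$ divided by $\kappa$.

At the start of stage $m+1$, the marginal of $(A,B,Z)$ is already $P(A,B,Z)$, and the cells of $\tau^{-1}(m+1)$ are ready with value $0$. This stage changes nothing, in agreement with $z_{m+1}\leftarrow0$.

Finally, the description of the distribution between cycles refers only to the carried cells. It is therefore the same for compatible programs. $\square$

## 4 TERMINATION

Polynomials with integer coefficients will be given by *circuits*, that is, by lists of subtractions and multiplications starting from the variables and the constant $1$. Addition costs a bounded number of gates, and a $b$-bit integer costs $O(b)$ gates. The *size* of the data in the next theorem is $d$ plus the number of gates plus the bit length of $\xi_0$.

**Theorem 3** *Let $F_0,F_1:\mathbb Z^d\to\mathbb Z^d$ and $G:\mathbb Z^d\to\mathbb Z$ be polynomial maps, and let $\xi_0\in\mathbb Z^d$. One can compute in polynomial time a number $m$, linear in the size of these data, and two orders $\pi_0,\pi_1$ of $\mathcal S_m$ with the following property.*

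*For any bits $e_1,e_2,\dots$, let cycle $t$ of the IPFP use the order $\pi_{e_t}$, and put $\xi_{t+1}=F_{e_{t+3}}(\xi_t)$. Then the stopping time is*

$$T=3+\min\{t\ge0:\ G(\xi_t)=0\}.$$

*Proof.* After a translation we may assume that $\xi_0=0$. Take one circuit, with inputs $\xi$ and $e$, which computes $G(\xi)$ and $F_0(\xi)+e\,(F_1(\xi)-F_0(\xi))$. Multiplying by $1$ if necessary, assume that every output is the value of a gate.

Our instructions are homogeneous, so we use the standard representation of a number by a pair (numerator, denominator). Write $s$ for the last register. The $i$-th coordinate of $\xi$ will be held in a pair of registers $(x_i,y_i)$. The program $\tau_e$ has three parts.

The first part consists of the instructions

$$o\leftarrow ss-ss,\qquad r\leftarrow y_1y_1-oo.$$

Thus $o=0$. The constant $1$ is represented by $(r,r)$. The input $e$ is represented by $(o,r)$ in $\tau_0$ and by $(r,r)$ in $\tau_1$.

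The second part has two new registers for each gate. If the arguments of the gate are represented by $(p,q)$ and $(p',q')$, these registers receive

$$(pq'-p'q,\ \ qq'-oo)\qquad\text{or}\qquad(pp'-oo,\ \ qq'-oo),$$

for subtraction and multiplication respectively.

Let $(x_i',y_i')$ be the pair obtained for the $i$-th coordinate of $F_e$, and let $g$ be the numerator obtained for $G$. The third part is

$$x_i\leftarrow g\,x_i'-oo,\qquad y_i\leftarrow g\,y_i'-ss\qquad(i=1,\dots,d).$$

Number the registers in the order of their instructions, with $s$ last. No instruction reads its own register. The carried cells are exactly those referring to an $x_i$, a $y_i$ or $s$, and both $y_1$ and $s$ occur among them. The two programs differ only in references to $o$ and $r$, so they are compatible. Put $\pi_e=\pi_{\tau_e}$.

By Theorem 2, $Q_{t+1}=P$ exactly when all carried operands vanish after $t$ rounds. This fails for $t=0$, since $s=\sigma\ne0$. In round 1 all registers of the first two parts receive zero, and the round ends with $x_i=0$, $y_i=-\sigma^2$ and $s=0$. The pairs $(x_i,y_i)$ then represent $\xi_0$.

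Suppose that round $t+2$ starts with $s=0$ and with pairs that represent $\xi_t$ and have nonzero denominators. All denominators in the second part are then nonzero. Hence $g=0$ if and only if $G(\xi_t)=0$. If $g=0$, the round ends with all $x_i$ and $y_i$ equal to zero. Otherwise it ends with a representation of $\xi_{t+1}$ with nonzero denominators, and in particular $y_1\ne0$. Round $t+2$ is performed in cycle $t+3$, which gives the formula. $\square$

Taking $F_0=F_1$ and all bits equal to zero, we obtain statements about a single order.

**Corollary 1** *Every integer $T\ge3$ is the stopping time of an order of some $\mathcal S_m$ with $m=O(\log T)$. For $T=2^{2^k}+3$ one can take $m=O(k)$.*

*Proof.* Let $\xi_0=0$, $F(\xi)=\xi+1$ and $G(\xi)=\xi-(T-3)$. In the second case compute $T-3$ by repeated squaring. $\square$

The *Skolem problem for polynomial recurrences* asks, given $\xi_0$ and circuits for $F$ and $G$, whether $G(F^t(\xi_0))=0$ for some $t\ge0$. Its PSPACE-hardness is known (Clemente et al. 2022). It turns out to describe the difficulty of our question exactly.

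**Theorem 4** *The following problems are equivalent under polynomial-time many-one reductions, and are PSPACE-hard:*

*(a) the Skolem problem for polynomial recurrences;*

*(b) given an order of $\mathcal S_m$, to decide whether the IPFP terminates;*

*(c) given an RIP sequence of rational tables and an order, to decide whether the IPFP terminates.*

*Proof.* Theorem 3 reduces (a) to (b). The tables of $\mathcal S_m$ can be listed in time polynomial in $m$, which reduces (b) to (c).

To reduce (c) to (a), keep the current distribution in product form $Q=\prod_k\phi_k(X_{K_k})$, in the spirit of Jiroušek and Přeučil (1995). Initially the tables $\phi_k$ are constant, and a step replaces $\phi_k$ by $\phi_kP_k/Q^{(K_k)}$. The sets $K_k$ have a join tree. Propagation on this tree (Shafer and Shenoy 1990) computes each $Q^{(K_k)}$ with a number of additions and multiplications polynomial in the total size of the tables.

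Hence one cycle, and also the sum of the squares of all entries of all the tables $Q^{(K_k)}-P_k$, can be computed by a polynomial-size circuit with divisions. By Section 2, this sum vanishes exactly when $Q=P$. Represent each rational number by a pair of integers, without reducing fractions. We divide only by positive numbers, so no denominator vanishes. A cycle thus becomes an integer polynomial map $F$, and the numerator of the sum of squares serves as $G$.

For completeness we include a proof that (a) is PSPACE-hard. One step of a polynomially space-bounded Turing machine acts on binary configurations by a Boolean circuit of polynomial size. Replace negation by $1-x$ and conjunction by $xy$ to obtain $F$. Let $G$ be one minus the indicator of acceptance, and let $\xi_0$ be the initial configuration. $\square$

The join tree was needed only for efficiency. If marginals are computed by direct summation, the same argument applies to any sequence of positive rational distributions, consistent or not. So the question whether the IPFP ever fits all the marginals of such a sequence can be translated effectively into a question about a permutation of some $\mathcal S_m$.

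Allowing a choice between two orders makes the problem unsolvable.

**Theorem 5** *No algorithm decides, given two orders of $\mathcal S_m$, whether some finite succession of cycles in these orders reaches $P$. Likewise, no algorithm decides whether the IPFP terminates with probability one when a fair coin chooses between the two orders before each cycle.*

*Proof.* It is undecidable whether two given square integer matrices $C_0,C_1$ are *mortal*, that is, whether some finite product of them is zero (Blondel and Tsitsiklis 1997). Apply Theorem 3 with matrices $\xi$, taking $\xi_0$ to be the identity and

$$F_e(\xi)=C_e\,\xi,\qquad G(\xi)=\sum_{i,j}\xi_{ij}^2.$$

If the pair is not mortal, no choice of orders leads to termination. If it is mortal, there is a finite word whose occurrence anywhere in $e_3e_4\dots$ forces termination. A sequence of fair coin tosses contains this word with probability one. $\square$

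As a simple example, take $m=2$ and the program

$$z_1\leftarrow z_3z_3-z_2z_2,\qquad z_2\leftarrow z_1z_1-z_3z_1.$$

The first round gives $z_2=\sigma^4-\sigma^3$, which is nonzero because $0<\sigma<1$. Every later round replaces $z_2$ by $z_2^4$. This register is a carried operand, so the corresponding order of the 43 members of $\mathcal S_2$ never terminates.

This failure does not depend on the special numbers in (1). Fix the index sets, the value sets and the order of the example. The RIP sequences on these sets are parametrized by their conditional distributions

$$P_k\left(X_{K_k\setminus S_k}\mid X_{S_k}\right),\qquad S_k=K_k\cap(K_1\cup\dots\cup K_{k-1}),$$

which range over a product of open simplices. For each $t$, the entries of $Q_t-P$ are rational functions of these parameters. The example shows that they do not all vanish identically, so their common zero set has measure zero. Taking the union over $t$, we see that this order fails to terminate for almost every choice of consistent tables.

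## 5 CONCLUSIONS

For RIP sequences, the effect of shuffling changes abruptly between dimensions two and three. In dimension two every order finishes in one cycle. In dimension three the order alone, with tables that depend only on the length of the sequence, can express any polynomial recurrence. Exact termination is then as hard to decide as it is for arbitrary positive rational input, in the sense of effective reductions, although the limit is known in closed form.

Two comments indicate what is left open. First, Theorem 4 identifies the termination problem for a single order but does not settle whether it is decidable. A decision procedure for the Skolem problem for *linear* recurrences has recently been announced (arXiv:2612.20482). By Theorem 4, recognizing the terminating orders of $\mathcal S_m$ would require one for all polynomial recurrences.

Second, our sequences grow longer with the program. It would be interesting to know the least fixed length at which shuffled perfect sequences, with unrestricted value sets, have arbitrarily large finite stopping times.
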